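\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1:}\ \ }{\hfill$\blacksquare$\par\medskip}
\newcommand{\ev}{\mathit{eliminate}(\mathit{veto})}
\newcommand{\sv}{\mathit{sequential}(\mathit{veto})}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\last}{\mathrm{last}}
\newcommand{\first}{\mathrm{first}}
\newcommand{\core}{\mathrm{core}}
\newcommand{\eps}{\varepsilon}

\title{One Manipulator or $n/2$? The Approximation Threshold\\ for Veto Elimination and Coombs' Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deciding whether one additional voter can make a given candidate win is NP-complete for the elimination version of veto voting and for Coombs' rule. We determine how many extra manipulators it takes to get round this barrier. Consider $n$ fixed unweighted votes over an unbounded number of candidates. For both rules and every constant $\eps>0$, we prove that it is NP-hard to distinguish elections in which one manipulator suffices from elections in which $(1/2-\eps)n$ manipulators do not. The constant $1/2$ is optimal unless $\mathrm{P}=\mathrm{NP}$: whenever $k$ manipulators suffice, a polynomial-time algorithm finds a manipulation by at most $\lfloor (n+k)/2\rfloor+1$. We also prove a matching lower bound, up to $\eps n$, for coalitions of size $\alpha n$ with any constant $\alpha<1$. These results hold however ties are broken.
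\end{abstract}

\section{Introduction}

A group can reach a decision by repeatedly discarding the option that the most members like least. This is how contestants are voted off a television show, and it is the principle behind Coombs' rule. Such procedures invite strategic voting, since a well placed veto in an early round can change every later round. Bartholdi, Tovey and Trick~\cite{BTT} proposed computational complexity as a defence against this behaviour. Davies, Narodytska and Walsh~\cite{DNW} showed that the defence is available here. They proved that manipulation by a single voter is NP-complete for $\ev$, the elimination version of veto voting, and for Coombs' rule.

Their theorem leaves open how strong the defence is. A manipulator who cannot solve a hard problem may recruit a friend instead. Under the Borda rule this works: one extra manipulator is enough to make a manipulation easy to find~\cite{ZPR}. How many friends are needed under $\ev$ and Coombs' rule?

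The answer is about $n/2$, where $n$ is the number of non-manipulators. For both rules, we show that it is NP-hard to tell whether a single manipulator can succeed or a coalition of $(1/2-\eps)n$ manipulators must fail. Such a coalition is almost a third of the whole electorate. On the other hand, when one manipulator can succeed, a manipulation by about $n/2$ can be found in polynomial time. More generally, if the smallest successful coalition has size $\alpha n$ for a constant $\alpha<1$, then efficient algorithms can achieve $\frac{1+\alpha}{2}n+1$, and cannot in general achieve $(\frac{1+\alpha}{2}-\eps)n$ unless $\mathrm{P}=\mathrm{NP}$. As far as we know, no stronger inapproximability than that implied by~\cite{DNW} was previously known for these two rules.

\section{Background}

An election has a set $C$ of $m$ candidates, and each vote is a linear order on $C$. In each round some set $R\subseteq C$ of candidates is still \emph{running}, and each vote \emph{vetoes} the member of $R$ that it ranks lowest. We consider three rules.
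\begin{description}
\item[Eliminate(veto):] A candidate with the most vetoes is removed in each round. The last remaining candidate wins.
\item[Coombs' rule:] The same, except that the count stops as soon as some running candidate is ranked first in strictly more than half of the votes. That candidate wins.
\item[Sequential(veto):] The same as $\ev$, except that voters may cast a new vote in each round.
\end{description}
Ties are resolved by an arbitrary rule that picks one of the candidates with the most vetoes. Our proofs do not depend on this rule.

We use two published results. The first is the hardness of Label Cover. An instance is a bipartite graph with a nonempty edge set $E$, an alphabet $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for every edge $e=(u,w)$. A labelling $\lambda$ of the vertices \emph{satisfies} $e$ if $\pi_e(\lambda(u))=\lambda(w)$. By the PCP theorem and parallel repetition~\cite{ALMSS,Raz}, for every constant $\gamma>0$ there is a fixed alphabet for which it is NP-hard to distinguish instances where some labelling satisfies all edges from instances where no labelling satisfies more than $\gamma|E|$ edges.

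The second is R\'edei's theorem that every tournament has a Hamiltonian path~\cite{Redei}. Such a path can be found in polynomial time by inserting the vertices one at a time.

\section{Manipulation}

We are given $n\ge1$ \emph{fixed} votes and a preferred candidate $p$. Let $\opt$ be the least number of additional votes that can make $p$ win. We always have $\opt\le n+1$, since a majority casting the same vote elects its first choice.

For $c\in R\subseteq C$, let $\last_R(c)$ and $\first_R(c)$ be the numbers of \emph{fixed} votes that rank $c$ last and first, respectively, among the members of $R$. We often use the fact that neither number can increase when $R$ is enlarged.

\begin{theorem}\label{thm:main}
The following hold for $\ev$ and for Coombs' rule, with unweighted votes and an unbounded number of candidates.
\begin{enumerate}
\item[(a)] For all rational constants $0\le\alpha<1$ and $0<\eps<(1-\alpha)/2$, it is NP-hard to distinguish
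\[
\opt\le\max(1,\alpha n)\qquad\text{from}\qquad \opt>\Bigl(\frac{1+\alpha}{2}-\eps\Bigr)n .
\]
\item[(b)] There is a polynomial-time algorithm that finds at most $\lfloor (n+\opt)/2\rfloor+1$ additional votes that make $p$ win.
\end{enumerate}
\end{theorem}

The case $\alpha=0$ of part (a) strengthens the hardness theorems of~\cite{DNW} for these two rules. The two parts together also determine the best approximation ratio.

\begin{corollary}
For both rules, with polynomial-time tie-breaking, $\opt$ can be approximated in polynomial time within a factor $(n+3)/2$. Unless $\mathrm{P}=\mathrm{NP}$, it cannot be approximated within $(1/2-\eps)n$ for any constant $\eps>0$.
\end{corollary}
\begin{proof}
Running the count detects $\opt=0$. If $\opt\ge1$, then $(n+\opt)/2+1\le\opt\cdot(n+3)/2$. The lower bound is part (a) with $\alpha=0$.
\end{proof}

We prove Theorem~\ref{thm:main} first for $\ev$ and then for Coombs' rule.

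\section{Eliminate(veto)}

\subsection{The lower bound}

We reduce from a selection problem. An instance consists of a nonempty finite set $\Omega$, a set $X$ of \emph{options} partitioned into nonempty \emph{groups} $G_1,\ldots,G_N$, and a set $B(x)\subseteq\Omega$ for every option $x$. For $Y\subseteq X$, write $B(Y)=\bigcup_{x\in Y}B(x)$. The next lemma combines the standard list-decoding argument for the minimization version of Label Cover (see~\cite{Kortsarz}) with a product construction.

\begin{lemma}\label{lem:gap}
Fix a rational $0<\delta<1/2$. For instances with $N\ge1/\delta$ and $|B(x)|\le\delta|\Omega|$ for all $x$, it is NP-hard to distinguish the following cases.
\begin{description}
\item[Yes:] Some $Y$ with exactly one option from each group has $|B(Y)|\le\delta|\Omega|$.
\item[No:] Every $Y$ that meets at least $\delta N$ groups has $|B(Y)|\ge(1-\delta)|\Omega|$.
\end{description}
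\end{lemma}
\begin{proof}
Take a Label Cover instance with $\gamma=\delta^7/64$. Put $N=|E|$ and $q=|\Sigma|$. By taking disjoint copies of the graph and duplicating labels, we may assume $N,q\ge1/\delta$, with $q$ still constant.

The group of an edge $e=(u,w)$ consists of the options $(e,\sigma)$ for $\sigma\in\Sigma$. This option \emph{assigns} the label $\sigma$ to $u$ and the label $\pi_e(\sigma)$ to $w$. Let $\Omega_0$ be the set of the $2Nq$ triples (edge, endpoint of that edge, label). Let $B_0(x)$ contain the triples whose label is assigned to their endpoint by $x$. If $\Lambda_Y(u)$ is the set of labels assigned to $u$ by members of $Y$, then
\[
\rho(Y):=\frac{|B_0(Y)|}{|\Omega_0|}=\frac1{2Nq}\sum_{(u,w)\in E}\bigl(|\Lambda_Y(u)|+|\Lambda_Y(w)|\bigr).
\]
Set $r=\lfloor\delta q\rfloor\ge\delta q/2$ and $\Omega=\Omega_0^r$. Let $B(x)$ contain the tuples with at least one coordinate in $B_0(x)$. Since $r$ is constant, this takes polynomial time, and
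\[
|B(Y)|/|\Omega|=1-(1-\rho(Y))^r .
\]

If $Y$ assigns at most one label to each vertex, then $\rho(Y)\le1/q$, so $|B(Y)|/|\Omega|\le r/q\le\delta$. This applies to every single option. It also applies to the set of options chosen by a labelling that satisfies all edges, which gives the Yes case.

Now suppose that no labelling satisfies more than $\gamma N$ edges, and let $Y$ meet at least $\delta N$ groups. We claim that $\rho(Y)\ge2/(\delta^2q)$. Otherwise $|\Lambda_Y(u)|+|\Lambda_Y(w)|$ averages less than $4/\delta^2$ over the edges, so it exceeds $8/\delta^3$ on at most $\delta N/2$ edges. Hence at least $\delta N/2$ edges have their group met by $Y$ and also have $|\Lambda_Y(u)|\,|\Lambda_Y(w)|\le16/\delta^6$. Label each vertex independently and uniformly from its list, and arbitrarily if its list is empty. Each of these edges is satisfied with probability at least $\delta^6/16$. In expectation at least $\delta^7N/32>\gamma N$ edges are satisfied, a contradiction. The claim gives $(1-\rho(Y))^r\le e^{-1/\delta}\le\delta$, which is the No case.
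\end{proof}

As in~\cite{BO,DNW}, the manipulators will use the early rounds to select a solution, and the later rounds will verify it. The difficulty is to make the verification withstand a large coalition. We use two large blocks of voters. The \emph{guards} turn their vetoes on $p$ as groups of options disappear. The \emph{testers} protect $p$ by vetoing one option at a time, but they can act together only if $B(Y)$ is small for the set $Y$ of running options.

\paragraph{Parameters.}
Decreasing $\eps$ only strengthens part (a), so assume $\eps\le(1-\alpha)/4$. Put
\[
\theta=\frac{1+\alpha}2,\qquad \delta=\frac{\eps}{14},\qquad \tau=1-\theta+3\delta .
\]
Then $0<\tau<1$, and we write $\tau/(1-\tau)=a/b$ with positive integers $a,b$. Given an instance from Lemma~\ref{lem:gap}, let
\[
W=b\,|\Omega|^2(|X|+1),\qquad T=\frac ab\,(N+2)W,\qquad n=(N+2)W+T .
\]
These numbers are polynomially bounded integers, and $|\Omega|^2$ divides $T$. Using $N\ge1/\delta$, we have
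\begin{equation}\label{eq:par}
T=(1-\theta+3\delta)n,\qquad (N+2)W=(\theta-3\delta)n,\qquad 2\le W\le\delta n .
\end{equation}

\paragraph{The election.}
The candidates are $p$, the options in $X$, and \emph{dummies} $z_1,\ldots,z_n$. We call $z_j$ the dummy of voter $j$. The fixed voters are numbered $1,\ldots,n$, with the sweepers first, then the selectors, then the guards, and finally the testers. Table~\ref{tab:votes} gives their votes \emph{from worst to best}. There, $Z_j$ stands for the sequence $z_j,z_{j+1},\ldots,z_n$, and $X_\omega=\{x\in X:\omega\in B(x)\}$. Within each listed set of options, members of $G_1$ come first, then members of $G_2$, and so on. The word ``rest'' stands for the remaining candidates in any order.

There are at least $W+1$ sweepers, exactly $2W$ sweepers and selectors together, $NW$ guards and $T$ testers.

\begin{table}[t]
\centering
\small
\begin{tabular}{|l|l|l|}
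\hline
Voters & Number & Vote of voter $j$, from worst to best\\
\hline
Sweepers & $2W-|X|$ & $Z_j$, rest\\
Selectors & $1$ for each $x\in X$ & $x$, $Z_j$, rest\\
Guards & $W$ for each group $G_i$ & $z_j$, $G_i$, $p$, rest\\
Testers & $T/|\Omega|^2$ for each $(\omega,\omega')\in\Omega^2$ &
$Z_j$, $X_\omega$, $X\setminus(X_\omega\cup X_{\omega'})$, $p$, $X_{\omega'}\setminus X_\omega$, $z_1,\ldots,z_{j-1}$\\
\hline
\end{tabular}
\caption{The fixed votes. The coordinate $\omega'$ is needed only for Coombs' rule.}
\label{tab:votes}
\end{table}

\begin{lemma}\label{lem:yes}
In the Yes case, $k=\max(1,\lfloor\alpha n\rfloor)$ manipulators can make $p$ win under $\ev$, with no tie in any round.
\end{lemma}
\begin{proof}
Let $Y=\{x_1,\ldots,x_N\}$ with $x_i\in G_i$ and $|B(Y)|\le\delta|\Omega|$. Call a tester of type $(\omega,\omega')$ \emph{good} if $\omega,\omega'\notin B(Y)$. The number $g$ of good testers is at least $T-2\delta T\ge(1-\theta+\delta)n$. By \eqref{eq:par} and $k\ge\alpha n-1$,
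\begin{equation}\label{eq:good}
2g\ \ge\ (1-\alpha)n+2\delta n\ \ge\ n-k+2 .
\end{equation}
Every manipulator casts the following vote, from worst to best:
\[
X\setminus Y,\quad z_1,\ldots,z_n,\quad x_1,\ldots,x_N,\quad p .
\]
We show that candidates are eliminated in exactly this order. In each round the next candidate in the order receives all $k\ge1$ vetoes of the manipulators.

\medskip\noindent\textbf{Phase 1. Selection.}
While $X\setminus Y$ is being eliminated, all dummies are running. Each running option is vetoed by its selector, and every other fixed voter vetoes its own dummy. So the next option has one fixed veto and nobody has more. The manipulators make it the unique loser.

\medskip\noindent\textbf{Phase 2. Removing the dummies.}
Suppose the running candidates are $p$, $Y$ and $z_t,\ldots,z_n$. Every group is still represented, so $p$ has no fixed veto. A dummy $z_j$ with $j>t$ can be vetoed by no fixed voter except $j$. An option $x_i$ can be vetoed only by its selector and by the guards of $G_i$ whose dummies are gone.

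If voter $t$ is a sweeper, then no guard has lost its dummy. In this case $z_t$ has $t\ge1$ fixed vetoes and every other candidate has at most one. Otherwise all sweepers veto $z_t$. In this case $z_t$ has at least $W+1$ fixed vetoes and every other candidate has at most $W+1$. Either way, the manipulators make $z_t$ the unique loser.

\medskip\noindent\textbf{Phase 3. Verification.}
Suppose the running candidates are $p$ and $x_i,\ldots,x_N$. For a good tester, all these options lie in $X\setminus(X_\omega\cup X_{\omega'})$, so it vetoes $x_i$. Thus $x_i$ has at least $g+k$ vetoes and every other candidate has at most $n-g$. By \eqref{eq:good}, $x_i$ is the unique loser.
\end{proof}

In the No case, every way of eliminating the other candidates runs into a round where $p$ is far behind. The second inequality below will be used for Coombs' rule.

\begin{lemma}\label{lem:no}
In the No case, delete the candidates of $C\setminus\{p\}$ one at a time in any order. At some step, a candidate $c$ is deleted from a running set $R$ with
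\[
\last_R(p)-\last_R(c)\ge(\theta-13\delta)n
\qquad\text{and}\qquad
\first_R(p)\le4\delta n .
\]
\end{lemma}
\begin{proof}
Let $D=\lceil\delta N\rceil\ge 1$. Call a set of candidates \emph{thin} if it contains no dummy of a guard and meets at most $D$ groups. The set $C$ is not thin, and $\{p\}$ is thin. Consider the step at which $R$ is not thin but $R\setminus\{c\}$ is. Then $c$ is the dummy of a guard or an option.

\medskip\noindent\emph{Case 1: $c$ is the dummy of a guard.}
The set $R$ meets at most $D$ groups, and $c$ is its only dummy of a guard. All guards of groups missed by $R$ veto $p$, with at most one exception. Hence $\last_R(p)\ge(N-D)W-1\ge(N-D-1)W$.

All testers, and all guards except the owner of $c$, rank $c$ above $p$. These voters neither veto $c$ nor rank $p$ first. So both $\last_R(c)$ and $\first_R(p)$ are at most $2W+1\le3\delta n$.

\medskip\noindent\emph{Case 2: $c$ is an option.}
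Now $R$ contains no dummy of a guard and meets exactly $D+1$ groups. The guards of the other groups veto $p$, so again $\last_R(p)\ge(N-D-1)W$. The set $Y=(R\cap X)\setminus\{c\}$ meets $D\ge\delta N$ groups, so $|B(Y)|\ge(1-\delta)|\Omega|$.

A tester with $\omega\in B(Y)\setminus B(c)$ ranks some member of $Y$ below $c$. At most $2\delta|\Omega|$ values of $\omega$ fail this condition, so at most $2\delta T$ testers veto $c$. Among the guards, only the $W$ guards of the group of $c$ can veto it. Allowing for the sweepers and selectors,
\[
\last_R(c)\le3W+2\delta T\le5\delta n .
\]

Since $R$ meets at least two groups, every guard ranks a running option above $p$. For each $\omega'\in B(Y)$, fix $y\in Y$ with $\omega'\in B(y)$. A tester of type $(\omega,\omega')$ ranks $y$ above $p$ unless $\omega\in B(y)$, which holds for at most $\delta|\Omega|$ values of $\omega$. At most $\delta|\Omega|$ values of $\omega'$ lie outside $B(Y)$. So at most $2\delta T$ testers rank $p$ first, and
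\[
\first_R(p)\le2W+2\delta T\le4\delta n .
\]

In both cases $\last_R(c)\le5\delta n$ and $\first_R(p)\le 4\delta n$. Using $D\le\delta N+1$ and \eqref{eq:par}, we also have
\[
\last_R(p)\ \ge\ (N+2)W-\delta NW-4W\ \ge\ (\theta-8\delta)n .
\]
This proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a) for $\ev$]
In the Yes case, $\opt\le\max(1,\alpha n)$ by Lemma~\ref{lem:yes}. In the No case, suppose that $k$ manipulators make $p$ win, and apply Lemma~\ref{lem:no} to the resulting order of elimination. Since $c$ is eliminated from $R$, we have $\last_R(c)+k\ge\last_R(p)$. Hence $k\ge(\theta-13\delta)n>(\theta-\eps)n$.
\end{proof}

\subsection{The algorithm}

The algorithm builds an order of elimination backwards, starting from the winner. For a sequence of distinct candidates $c_1=p,c_2,\ldots,c_\ell$, write $R_j=\{c_1,\ldots,c_j\}$. The sequence is \emph{$h$-safe} if
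\begin{equation}\label{eq:safe}
\last_{R_j}(c_i)\le h\qquad\text{for all }1\le i<j\le\ell .
\end{equation}
An \emph{$h$-safe order} is an $h$-safe sequence that contains all $m$ candidates.

\begin{lemma}\label{lem:safe}
For $\ev$:
\begin{enumerate}
\item[(i)] If $k$ manipulators can make $p$ win, then there is a $\lfloor(n+k)/2\rfloor$-safe order.
\item[(ii)] If $c_1,\ldots,c_m$ is $h$-safe, then $h+1$ manipulators voting $c_1\succ\cdots\succ c_m$ make $p$ win.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), reverse the order of elimination, so that $c_j$ is eliminated from $R_j$. For $i<j$ we have $\last_{R_j}(c_i)\le\last_{R_j}(c_j)+k$ and $\last_{R_j}(c_i)+\last_{R_j}(c_j)\le n$. Adding these inequalities gives the bound.

For (ii), when $R_j$ is running, $c_j$ has at least $h+1$ vetoes and every other candidate has at most $h$.
\end{proof}

It remains to find safe orders. This is easy once $h$ is so large that exceeding it takes a majority of the fixed votes.

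\begin{lemma}\label{lem:alg}
Given an integer $h\ge\lfloor n/2\rfloor$, we can find an $h$-safe order in polynomial time, or decide that there is none.
\end{lemma}
\begin{proof}
Call $c$ \emph{heavy} in $R$ if $\last_R(c)>h$. Call $R$ \emph{balanced} if it has no heavy member. For any set $S$, delete heavy candidates one at a time until a balanced set $\core(S)$, possibly empty, remains. A member of a balanced set is not heavy in any superset of it. Hence $\core(S)$ contains every balanced subset of $S$.

Let $Q$ be the set of candidates that more than $n/2$ fixed votes rank below $p$. Since $h+1>n/2$,
\begin{equation}\label{eq:Q}
\text{if $p\in R$ and $c\ne p$ is heavy in $R$, then $c\in Q$.}
\end{equation}
A \emph{majority path} on a set of candidates is an ordering $y_1,\ldots,y_t$ of the set in which, for each $i<t$, at least $n/2$ fixed votes rank $y_i$ above $y_{i+1}$. R\'edei's theorem provides one for every set.

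\medskip\noindent\emph{The procedure.}
We maintain an $h$-safe sequence whose set $A$ of members is either $\{p\}$ or balanced. Start with the sequence consisting of $p$ alone, and repeat the following steps.
\begin{enumerate}
\item If $A\cup Q=C$, append a majority path on $C\setminus A$ and output the sequence.
\item Otherwise compute $F_d=\core(A\cup Q\cup\{d\})$ for each $d\notin A\cup Q$. Call $d$ \emph{admissible} if $A\cup\{d\}\subseteq F_d$. If no $d$ is admissible, report failure.
\item Choose any admissible $d$. Append a majority path on $F_d\setminus(A\cup\{d\})$, and then append $d$. The new set of members is $F_d$.
\end{enumerate}
The set $A$ grows in every iteration, so the running time is polynomial.

\medskip\noindent\emph{The sequence stays safe.}
The majority paths in steps 1 and 3 are on subsets of $Q\setminus A$. Consider the set $A\cup\{y_1,\ldots,y_s\}$ obtained by appending the first $s\ge1$ members of such a path. For $i<s$, the presence of $y_{i+1}$ leaves $y_i$ with at most $\lfloor n/2\rfloor\le h$ vetoes. If $A$ is balanced, then no member of $A$ is heavy in the enlarged set. If $A=\{p\}$, then $p$ has fewer than $n/2$ vetoes because $y_1\in Q$. So \eqref{eq:safe} is preserved along the path. It is also preserved when $d$ is appended, because $F_d$ is balanced.

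\medskip\noindent\emph{The procedure does not fail if a safe order exists.}
Let $c_1,\ldots,c_m$ be any $h$-safe order, and suppose that we reach step 2. Let $d=c_j$ be the first candidate of this order outside $A\cup Q$. Then $j\ge2$ and $R_j\subseteq A\cup Q\cup\{d\}$. The candidates $c_1,\ldots,c_{j-1}$ are not heavy in $R_j$ by \eqref{eq:safe}, and $d$ is not heavy in $R_j$ by \eqref{eq:Q}. So $R_j$ is balanced, and therefore $R_j\subseteq F_d$. Also $A\subseteq F_d$, since either $A$ is balanced or $A=\{p\}\subseteq R_j$. Hence $d$ is admissible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b) for $\ev$]
Use Lemma~\ref{lem:alg} to find the least $h\in\{\lfloor n/2\rfloor,\ldots,n\}$ for which an $h$-safe order exists. Every order that starts with $p$ is $n$-safe, so there is such an $h$. By Lemma~\ref{lem:safe}(i), $h\le\lfloor(n+\opt)/2\rfloor$. By Lemma~\ref{lem:safe}(ii), $h+1$ copies of the order make $p$ win.
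\end{proof}

\section{Coombs' Rule}

The majority test in Coombs' rule can help the manipulators, because $p$ may win early. It can also hinder them, because a rival may win early. Indeed, the numbers of manipulators needed under the two rules can be far apart on the same election~\cite{DNW}. We show that the threshold is nevertheless the same.

\medskip
\begin{proof}[Proof of Theorem~\ref{thm:main}(a) for Coombs' rule]
We use the election of Table~\ref{tab:votes}.

In the Yes case, take the manipulation of Lemma~\ref{lem:yes}. We must check that no rival of $p$ ever has a majority. Consider a good tester $j$. While $z_{j-1}$ is running, this tester ranks it first. Once $z_{j-1}$ is gone, so are $z_1,\ldots,z_{j-2}$ and all options outside $Y$. As no member of $Y$ lies in $X_{\omega'}$, the tester ranks $p$ first from then on. So each rival is ranked first by at most one good tester, and by no manipulator. It has at most $n-g+1$ first places, which is at most $(n+k)/2$ by \eqref{eq:good}. Hence $p$ wins.

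In the No case, suppose that $k<(\theta-13\delta)n$ manipulators make $p$ win. Extend the order of elimination arbitrarily beyond the round in which the count stops, until only $p$ remains. Let $R$ and $c$ be given by Lemma~\ref{lem:no}. In $R$ and in every earlier running set, $p$ has at most $4\delta n+k$ first places. This is at most $(n+k)/2$, because $k\le(1-8\delta)n$. So the count has not stopped at or before $R$, and $c$ really is eliminated from $R$. But $\last_R(c)+k<\last_R(p)$, a contradiction. Thus $\opt\ge(\theta-13\delta)n>(\theta-\eps)n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b) for Coombs' rule]
Call an $h$-safe sequence \emph{strongly} $h$-safe if, in addition,
\begin{equation}\label{eq:strong}
\first_{R_j}(c_j)\le h\qquad\text{for all }j\ge2 .
\end{equation}
Every order that starts with $p$ is strongly $n$-safe. The proof for $\ev$ therefore carries over once we establish the following three statements.

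\medskip\noindent\emph{If $k$ manipulators can make $p$ win, there is a strongly $h$-safe order for $h=\lfloor(n+k)/2\rfloor$.}
Follow the count until it stops, with running set $R$. In each earlier round, \eqref{eq:safe} holds as in Lemma~\ref{lem:safe}(i), and \eqref{eq:strong} holds because nobody has a majority. In $R$, the candidate $p$ is first in more than half of the $n+k$ votes. So at most $h$ fixed votes rank any member of $R$ above $p$. In every subset of $R$ that contains $p$ and a rival, it follows that $p$ has at most $h$ fixed vetoes and each rival has at most $h$ fixed first places. Continue from $R$ by always deleting a rival with the most fixed vetoes among the rivals. Each surviving rival then has at most $\lfloor n/2\rfloor\le h$ fixed vetoes. The reverse of the whole order of deletion, starting with $p$, is strongly $h$-safe.

\medskip\noindent\emph{If $h\le n$, then $h+1$ manipulators who vote a strongly $h$-safe order make $p$ win.}
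The eliminations follow the order, as in Lemma~\ref{lem:safe}(ii). When $R_j$ is running, a rival $c_i$ has $\first_{R_j}(c_i)\le\first_{R_i}(c_i)\le h$ first places. This is not a majority of the $n+h+1$ votes.

\medskip\noindent\emph{For $h\ge\lfloor n/2\rfloor$, a strongly $h$-safe order can be found in polynomial time if one exists.}
Run the procedure of Lemma~\ref{lem:alg}, but require an admissible $d$ to satisfy $\first_{F_d}(d)\le h$ as well. This gives \eqref{eq:strong} when $d$ is appended. Every other appended candidate lies in $Q$, so it has fewer than $n/2$ fixed first places in any set containing $p$. Thus the sequence stays strongly $h$-safe. If a strongly $h$-safe order exists, choose $d=c_j$ from that order as in Lemma~\ref{lem:alg}. We showed there that $A\cup R_j\subseteq F_d$. Hence $\first_{F_d}(d)\le\first_{R_j}(d)\le h$, and $d$ is still admissible.
\end{proof}

\section{Sequential Rules and Bribery}

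Allowing a manipulator to vote afresh in each round can increase its power under plurality elimination~\cite{DNW}. Under veto elimination, it does not move the threshold.

\begin{theorem}
Theorem~\ref{thm:main} holds for $\sv$, provided that each non-manipulator votes according to one known ranking in all rounds.
\end{theorem}
\begin{proof}
The manipulations in Lemmas~\ref{lem:yes} and~\ref{lem:safe}(ii) remain available. The No case of the reduction and Lemma~\ref{lem:safe}(i) use only the fact that the manipulators cast $k$ vetoes in each round.
\end{proof}

In bribery, existing votes are changed and none are added~\cite{FHH}. Changing a majority of the votes always suffices, so the following gap is optimal up to a constant factor.

\begin{theorem}
Fix $0<\eps<1/4$. For $\ev$ and for Coombs' rule, it is NP-hard to distinguish elections in which changing one vote can make $p$ win from elections in which changing at most a $(1/4-\eps)$ fraction of the votes cannot.
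\end{theorem}
\begin{proof}
We may assume that $\eps$ is rational. Take the election of Table~\ref{tab:votes} with $\alpha=0$ and $\delta=\eps/14$, and add one arbitrary vote. In the Yes case, change the added vote into the vote of the single manipulator.

In the No case, suppose that changing $s\le(1/4-\eps)(n+1)$ votes makes $p$ win. Since $\delta n\ge2$, we have $s\le(1/4-13\delta)n$. Apply Lemma~\ref{lem:no} to the order of elimination, extended if necessary. Up to and including the round with running set $R$, the candidate $p$ has at most $4\delta n+s+1\le n/4$ first places. So the count has not stopped, and $c$ is eliminated from $R$. This requires $\last_R(c)+s+1\ge\last_R(p)-s$, and hence $2s+1\ge(1/2-13\delta)n$. But $2s+1\le(1/2-25\delta)n$, a contradiction.
\end{proof}

\section{Other Related Work}

Bartholdi and Orlin~\cite{BO} proved that single transferable voting (STV) is NP-hard to manipulate. Coleman and Teague~\cite{CT} gave a polynomial-time algorithm for weighted manipulation of $\ev$ with a bounded number of candidates. Mattei, Narodytska and Walsh~\cite{MNW} showed that it is NP-hard to decide whether some way of breaking ties elects a given candidate under Coombs' rule. Boehmer, Bredereck and Peters~\cite{BBP} studied the parameterized complexity of that question. These results concern exact computation.

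Zuckerman, Procaccia and Rosenschein~\cite{ZPR} introduced the approach of approximating the number of manipulators. Xia, Conitzer and Procaccia~\cite{XCP} gave an additive guarantee of about $m-2$ manipulators for one-round scoring rules.

The closest lower bounds concern other rules. Xia et al.~\cite{XZPCR} proved strong inapproximability for coalitional manipulation of ranked pairs. Hillebrand, Manurangsi, Suppakitpaisarn and Vajanopath~\cite{HMSV} proved that bribery and the margin of victory under STV are NP-hard to approximate within $n^{1-\zeta}$ for every constant $\zeta>0$. Our gaps, for veto elimination, are linear in $n$. For manipulation, an algorithm matches the leading constant.

\section{Conclusions}

Unless $\mathrm{P}=\mathrm{NP}$, the best coalition size that an efficient algorithm can guarantee under $\ev$ or Coombs' rule is essentially the average of the optimal size and the number of fixed votes. In particular, the hardness of manipulation by one voter survives the recruitment of almost a third of the electorate, and it does not survive the recruitment of more.

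Several questions remain. First, we have not determined the threshold for bribery. When one changed vote suffices, our bounds place it between $n/4$ and about $n/2$. Second, our algorithm relies on the fact that a coalition can direct all its vetoes at any candidate it chooses. It would be interesting to find the thresholds for the elimination versions of other scoring rules. Finally, our lower bounds are worst-case results that use many candidates. They do not show that manipulation is hard in typical elections.

\begin{thebibliography}{99}
\small
\bibitem{ALMSS} S.~Arora, C.~Lund, R.~Motwani, M.~Sudan and M.~Szegedy. Proof verification and the hardness of approximation problems. \emph{Journal of the ACM} 45(3), 1998.
\bibitem{BO} J.~Bartholdi and J.~Orlin. Single transferable vote resists strategic voting. \emph{Social Choice and Welfare} 8(4), 1991.
\bibitem{BTT} J.~Bartholdi, C.~Tovey and M.~Trick. The computational difficulty of manipulating an election. \emph{Social Choice and Welfare} 6(3), 1989.
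\bibitem{BBP} N.~Boehmer, R.~Bredereck and D.~Peters. Rank aggregation using scoring rules. \emph{AAAI}, 2023. arXiv:2209.08856.
\bibitem{CT} T.~Coleman and V.~Teague. On the complexity of manipulating elections. \emph{CATS}, 2007.
\bibitem{DNW} J.~Davies, N.~Narodytska and T.~Walsh. Eliminating the weakest link: Making manipulation intractable? \emph{AAAI}, 2012. arXiv:1204.3918.
\bibitem{FHH} P.~Faliszewski, E.~Hemaspaandra and L.~Hemaspaandra. How hard is bribery in elections? \emph{Journal of Artificial Intelligence Research} 35, 2009.
\bibitem{HMSV} Q.~Hillebrand, P.~Manurangsi, V.~Suppakitpaisarn and P.~Vajanopath. Decisive margins in differentially private voting. arXiv:2608.18772, 2026.
\bibitem{Kortsarz} G.~Kortsarz. On the hardness of approximating spanners. \emph{Algorithmica} 30(3), 2001.
\bibitem{MNW} N.~Mattei, N.~Narodytska and T.~Walsh. How hard is it to control an election by breaking ties? \emph{ECAI}, 2014.
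\bibitem{Raz} R.~Raz. A parallel repetition theorem. \emph{SIAM Journal on Computing} 27(3), 1998.
\bibitem{Redei} L.~R\'edei. Ein kombinatorischer Satz. \emph{Acta Litterarum ac Scientiarum Szeged} 7, 1934.
\bibitem{XCP} L.~Xia, V.~Conitzer and A.~Procaccia. A scheduling approach to coalitional manipulation. \emph{ACM EC}, 2010.
\bibitem{XZPCR} L.~Xia, M.~Zuckerman, A.~Procaccia, V.~Conitzer and J.~Rosenschein. Complexity of unweighted coalitional manipulation under some common voting rules. \emph{IJCAI}, 2009.
\bibitem{ZPR} M.~Zuckerman, A.~Procaccia and J.~Rosenschein. Algorithms for the coalitional manipulation problem. \emph{Artificial Intelligence} 173(2), 2009.
\end{thebibliography}

\end{document}
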